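# The Cost of Fixed Coordinates in the Propagation of Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian belief functions can be propagated in a Markov tree whose labels are subspaces of dimension at most $k$ in a real space of dimension $n$. We determine how large the nodes of a join tree must be, in the worst case, if one fixed basis is used and each label must lie in the span of one node. For fixed $k\ge2$ the answer is $(1+o(1))\log n/\log^{(k)}n$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. The order of magnitude is found for all $k\le n$, and is $k\log(2n/k)$ once $k\ge2\log^*n$. For fixed $k$, allowing $r$ redundant variables replaces $n$ by $n/(r+1)$ in the asymptotic formula.

## 1. INTRODUCTION

Shenoy and Shafer (1990) reduced join-tree computation to three axioms on valuations labelled by sets of variables. Liu (1995), building on Dempster (1990) and Shafer (1992), verified these axioms for Gaussian belief functions in a geometric form, where a label is any subspace of the variable space. To combine two belief functions he chooses a basis adapted to both, sweeps their matrices, and adds the entries belonging to common variables.

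One would like to improve this scheme by choosing the basis once for the whole tree. Labels would then be sets of named variables, as in the original axioms, and no message would need a change of coordinates. This article determines how far that improvement is possible.

Let $W(k,n)$ be the worst-case number of variables per node that is needed when the basis and the join tree are both chosen optimally. Logarithms are binary, and $\log^*n$ is the least $h$ with $\log^{(h)}n\le1$. Put $\kappa=\log^*n-5$. We prove

$$W(k,n)=(1+o(1))\frac{\log n}{\log^{(k)}n}\qquad(k\ge2\text{ fixed},\ n\to\infty),$$

with an explicit error bound for all $2\le k\le\kappa$, and

$$W(k,n)=\Theta\big((k-\kappa)\log(2n/k)\big)\qquad(k>\kappa,\ 1\le k\le n).$$

Thus planes cost $\log n/\log\log n$, three-dimensional labels cost $\log n/\log\log\log n$, and each further dimension adds one logarithm to the denominator. We also allow redundant variables tied together by certain linear equations. For fixed $k\ge2$, nodes of bounded size then require linearly many such variables in the worst case. These results concern node size when each label is kept whole. They are not lower bounds for arbitrary arithmetic algorithms.

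The closest earlier work is in coding and matroid theory. Along a path, fixed coordinates cost nothing, by the theory of minimal-span generators (Kschischang and Sorokine 1995). Kashyap (2009) showed that replacing a tree realization of a code by a path costs at most a logarithmic factor, and that this factor can occur. Those methods give $W(k,n)=O(k\log n)$. They give no growing lower bound, since our join trees may branch, and I know of no published one.

In two neighbouring problems the cost does not depend on $n$. The least dual tree-depth of a matrix under row operations equals a coordinate-free parameter (Chan et al. 2019). The cycle space of a graph of bounded tree-width has a basis in which boundedly many members use each edge (Geniet and Giocanti 2026; Miraftab, Morin and Yuditsky 2026). Knauer (2026) proves logarithmic bounds of the latter kind for regular matroids, and our weighted induction resembles his priority lemma. The question about redundant variables is a join-tree version of outer dimension (Paturi and Pudlák 2006).

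Sections 2 and 3 state the problem in variable space and translate it to configuration space. Section 4 constructs good bases, and Section 5 constructs trees for which no basis is much better. Section 6 treats redundant variables. Section 7 assembles the main theorems.

## 2. MARKOV TREES IN VARIABLE SPACE

Let $U\ne0$ be a finite-dimensional real space of variables. Its dual $S$ is the configuration space. A Gaussian belief function is specified by subspaces $C\subseteq B\subseteq L\subseteq U$ and a Gaussian distribution for the variables of $B$, in which exactly those of $C$ have variance zero. The subspace $L$ is its label.

Consider a finite tree $T$ whose nodes carry labels $L_v$ that together span $U$. Its *width* is $\max_v\dim L_v$. It is a *Markov tree* if, for every edge $uv$, the sums $A$ and $A'$ of the labels on the two sides satisfy
$$A\cap A'=L_u\cap L_v .$$
For subspaces this is stronger than the running intersection property; see Kohlas (2017) for the distinction in general lattices. A family of linear functionals, one on each label, is *compatible* if neighbouring members agree on $L_u\cap L_v$.

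**Lemma 1.** $T$ is a Markov tree if and only if every compatible family is the restriction of a configuration.

*Proof.* Let $T$ be Markov. Root it and list each node after its parent. Each label meets the sum of the earlier labels exactly in its intersection with the parent's label. The functionals can therefore be glued one at a time.

Conversely, let $x\in A\cap A'$ lie outside $L_u\cap L_v$. Take $f$ vanishing on $L_u\cap L_v$ with $f(x)=1$. The family equal to $f$ on one side and to zero on the other is compatible and has no extension. ∎

We use three consequences. The first two follow from the definition, and the third from Lemma 1.

1. If $u$ is on the path from $v$ to $w$, then $L_v\cap L_w\subseteq L_u$.
2. A connected part of a Markov tree is a Markov tree on its span.
3. Joining Markov trees with spans $U_1,U_2$ by an edge $uv$ gives a Markov tree, provided $U_1\cap U_2\subseteq L_u\cap L_v$.

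Propagation towards a target node repeatedly deletes a leaf $v$ other than the target, and combines its marginal on $L_u\cap L_v$ into its neighbour $u$. The next lemma explains the choice of Markov trees and is not needed for the bounds.

**Lemma 2.** Propagation gives the correct marginal for every target and all combinable Gaussian belief functions with labels $L_v$ if and only if $T$ is a Markov tree.

*Proof.* By Theorem 5 of Liu (1995), combination is commutative and associative, marginalization is transitive, and
$$(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)^{\downarrow L_1}=\mathrm{Bel}_1\oplus\mathrm{Bel}_2^{\downarrow L_1\cap L_2}.$$
In a Markov tree, apply this with $L_2=L_v$ and $L_1$ the sum of the remaining labels, and use induction.

Otherwise $S$ is a proper subspace of the space $\tilde S$ of compatible families. Put a nondegenerate Gaussian density on the dual of each label. Propagation computes marginals of the product density on $\tilde S$, whereas the combination is that distribution conditioned on $S$. Conditioning subtracts a nonzero positive semidefinite form from the covariance. The variables of the labels span the dual of $\tilde S$, so one of them receives the wrong variance. ∎

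A *coordinate cover* of $T$ with *redundancy* $r$ consists of a spanning list $(X_i)$ of at most $\dim U+r$ variables and a tree of index sets, called *bags*. The bags containing any given index must form a connected subtree, and we require:

- (i) each $L_v$ lies in the span of the variables of some bag;
- (ii) the linear relations among the $X_i$ are spanned by relations that each involve a single bag.

The tree of bags need not resemble $T$. Condition (i) lets any evidence or query on $L_v$ be placed in one bag. Condition (ii) lets the relations be entered as certain belief functions. For $r=0$ the list is a basis and (ii) is empty.

The *width* of a cover is the size of its largest bag. Let $W(k,n,r)$ be the least $w$ such that every Markov tree of width at most $k$ with $\dim U\le n$ has a cover of redundancy $r$ and width at most $w$. Put $W(k,n)=W(k,n,0)$.

## 3. COORDINATES IN CONFIGURATION SPACE

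In a rooted Markov tree, let $p(v)$ be the parent of $v$, and let $T_v$ consist of $v$ and its descendants. Put $M_v=L_v\cap L_{p(v)}$, with $M_v=0$ at the root. Call the tree *normal* if $\dim L_v=\dim M_v+1$ for every $v$. Equivalently, when parents are listed first, each node adds exactly one dimension to the span. A normal tree has $\dim U$ nodes.

**Lemma 3.** Every Markov tree can be replaced by a normal one on the same space, of no greater width, so that each old label lies in a new label.

*Proof.* Treat the old nodes with parents first. For $v$, choose a chain $M_v\subset N_1\subset\dots\subset N_c=L_v$ in which each step adds one dimension. Attach the path $N_1,\dots,N_c$ below a new node whose label contains $L_{p(v)}$. If there is no new node yet, start the new tree with this path. If $c=0$, add nothing. Consequence 3 shows that the result is Markov. ∎

A *triangular system* for a normal tree consists of configurations $f_u$, one for each node, such that $f_u$ is nonzero on $L_u$ and zero on all labels outside $T_u$. Define
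$$J_w=\{u:\ w\in T_u,\text{ and }f_u\text{ is nonzero on some label of }T_w\}.$$

**Lemma 4.** A triangular system is a basis of $S$. Its dual basis $(X_u)$, with the bags $J_w$, is a cover of redundancy zero.

*Proof.* In a vanishing linear combination, take the first $u$ with nonzero coefficient, parents being listed first. All later configurations vanish on $L_u$, a contradiction. So the $\dim U$ configurations are independent.

If $u\in J_w$, then $u$ lies in every bag on the path from $u$ to $w$. Finally, $x=\sum_{u\in J_w}f_u(x)X_u$ for $x\in L_w$. ∎

Let $\Delta(k,n)$ be the least number such that every normal tree of width at most $k$ with at most $n$ nodes has a triangular system with all $|J_w|\le\Delta(k,n)$. Then $W(k,n)\le\Delta(k,n)$.

Our induction needs a weighted statement. A *weighting* is a positive function $m$ on the nodes such that $m(v)$ is at least the total weight of the children of $v$. Put
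$$\ell(w)=\log\big(m(\text{root})/m(w)\big).$$
Let $P(k,a,b)$ be the assertion that every weighted normal tree of width at most $k$ has a triangular system with
$$|J_w|\le a\,\ell(w)+b\quad\text{for all }w.$$
Taking $m(w)=|T_w|$ shows that
$$P(k,a,b)\ \Longrightarrow\ \Delta(k,n)\le a\log n+b.\tag{1}$$
The labels of a normal tree of width one are independent lines, so $P(1,0,1)$ holds.

## 4. UPPER BOUNDS BY CANCELLATION

We begin with a weighted form of the logarithmic bound. It combines minimal-span generators with the heavy paths of Sleator and Tarjan (1983).

**Lemma 5.** $P(k,k,k)$ holds. For $k\le n$, moreover, $\Delta(k,n)\le k(\log(n/k)+2)$.

*Proof.* Link each internal node to one child of greatest weight. This divides the tree into heavy paths. Any other child has at most half the weight of its parent, so the path from the root to $w$ meets at most $\ell(w)+1$ heavy paths.

Given $v$, let $v'$ be the first node below it on its heavy path with $L_v\cap L_{v'}\subseteq M_v$. Then $L_v\cap(M_v+L_{v'})=M_v$, so some configuration vanishes on $M_v+L_{v'}$ but not on $L_v$. Keep it on the labels of $T_v\setminus T_{v'}$ and use zero on the other labels. By Lemma 1 this defines a configuration $f_v$. If $v'$ does not exist, do the same with $L_{v'}=0$ and $T_{v'}=\emptyset$.

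Suppose $v\in J_w$, with $v$ and $w$ on the same heavy path. Then $L_v\cap L_w\not\subseteq M_v$. The spaces $L_u\cap L_w$ increase as $u$ moves from the root to $w$. Starting this chain at $0$, the term before $L_v\cap L_w$ lies in $M_v$, so the increase at $v$ is strict. Hence there are at most $k$ such $v$.

In general, a member $v$ of $J_w$ also lies in $J_{w'}$, where $w'$ is the last node of the heavy path of $v$ on the way to $w$. Each heavy path therefore contributes at most $k$ members, which proves $P(k,k,k)$.

For the second statement use $m(w)=|T_w|$. We may assume $|T|\ge k$. Let $u$ be the last node on the path from the root to $w$ with $|T_u|\ge k$. Then $|J_w|\le|J_u|+k$ and $\ell(u)\le\log(n/k)$. ∎

The next lemma shows that one more dimension costs arbitrarily little in the coefficient $a$, if we pay exponentially in $b$.

**Lemma 6.** Let $k\ge2$, $a,b\ge0$ and $\lambda>0$. Then $P(k-1,a,b)$ implies
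$$P\big(k,\ a+b/\lambda,\ 2^\lambda(a\lambda+b+1)+b\big).$$

*Proof.* **Blocks.** The block with root $v$ is
$$Q=\{v\}\cup\{w\in T_v:L_w\cap M_v\ne0\}.$$
It is connected by consequence 1. Its *exits* are the nodes outside $Q$ whose parents are in $Q$. Every exit $e$ satisfies
$$M_e\cap M_v=0.\tag{2}$$
Start a block at the root of $T$, then one at each exit, and so on. This partitions $T$.

Let $U_Q$ be the span of the labels of $Q$. The labels $(L_w+M_v)/M_v$, for $w\in Q$, form a normal Markov tree of width at most $k-1$. Indeed, the root label has dimension one, and every other label loses a dimension. If $w\ne v$ and $R\supseteq M_v$ is the sum of the earlier labels of $Q$, then
$$(L_w+M_v)\cap R=M_w+M_v.$$
So consequence 3 applies, and $w$ still adds exactly one dimension.

Apply $P(k-1,a,b)$ to this quotient. We obtain functionals $g_u$ on $U_Q$, for $u\in Q$, which vanish on $M_v$. Their bags $\bar J_w\subseteq Q$ satisfy
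$$|\bar J_w|\le a(\ell(w)-\ell(v))+b.\tag{3}$$

**Cancellation.** To each block root $v$ we assign a set $I_v$ of proper ancestors, which is empty at the root of $T$. For each exit $e$ of the block of $v$, put $\theta_e=m(e)/m(v)$. These numbers sum to at most one. Choose disjoint sets $D_e\subseteq I_v$ with $|D_e|=\lfloor\theta_e|I_v|\rfloor$, and put
$$I_e=(I_v\setminus D_e)\cup\bar J_{p(e)}.$$

We define every $f_u$ block by block, from the root down. We maintain the condition that $f_u$, as defined on the parent block, vanishes on $M_v$ whenever $u\notin I_v$. On $U_Q$ the definition is as follows.

- For $u\in Q$, use $g_u$.
- For $u\in D_e$, extend $f_u|_{M_v}$ so that it vanishes on $M_e$. This is possible by (2).
- For any other $u\in I_v$, extend $f_u|_{M_v}$ arbitrarily.
- For all remaining $u$, use zero.

The condition passes to each exit $e$, because $g_u$ vanishes on $L_{p(e)}\supseteq M_e$ unless $u\in\bar J_{p(e)}$. The definitions on adjacent blocks agree, so Lemma 1 gives configurations $f_u$. Each $f_u$ can be nonzero only on $T_u$, and it is nonzero on $L_u$. The system is therefore triangular.

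For $w\in Q$ we have
$$J_w\subseteq I_v\cup\bar J_w.\tag{4}$$
To see this, suppose $w\in T_u$ and $u\notin I_v\cup\bar J_w$. Then $f_u$ vanishes on the labels of $Q\cap T_w$, and $u$ belongs to $I_e$ for no exit $e\in T_w$. It cannot enter a later set $I$ below these exits, so $f_u$ vanishes on all labels of $T_w$.

**Counting.** Put $a'=a+b/\lambda$ and $c=2^\lambda(a\lambda+b+1)$. We show by induction that
$$|I_v|\le a'\ell(v)+c.$$
Let $e$ be an exit and $x=\ell(e)-\ell(v)$, so that $\theta_e=2^{-x}$. By (3), $|\bar J_{p(e)}|\le ax+b$.

If $x\ge\lambda$, then $|I_e|\le|I_v|+ax+b\le|I_v|+a'x$, as required. If $x<\lambda$, then
$$|I_e|\le(1-2^{-\lambda})|I_v|+1+a\lambda+b\le a'\ell(v)+c\le a'\ell(e)+c.$$
Now (3) and (4) give $|J_w|\le a'\ell(w)+c+b$. ∎

Write $\exp_j$ for the $j$-fold iterate of $x\mapsto2^x$. If $\kappa\ge1$, then
$$\exp_{\kappa+4}(1)<n\le\exp_{\kappa+5}(1),\qquad 2^{16}<\log^{(\kappa)}n\le\exp_5(1).\tag{5}$$

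**Lemma 7.** Let $K\ge1$, $0\le a\le K$ and $y\ge2$. Put $z(y)=y+2\log y+3$. Then $P(k,a,K2^y)$ implies, for every $j\ge0$,
$$P\big(k+j,\ a+2K/y^2,\ K\exp_{j+1}(z(y))\big).$$

*Proof.* For a single step we assume only $a\le2K$. Apply Lemma 6 with $\lambda=y^22^y$. The coefficient grows by $K/y^2$. The new additive term is at most
$$K2^\lambda(2\lambda+2^{y+1}+1)\le3\lambda K2^\lambda\le K2^{y'},\qquad y'=2\lambda.$$
Also $y'\ge2y$ and $z(y')\le4y'=2^{z(y)}$.

Under iteration the coefficient grows by at most $2K/y^2$ in total, so it stays below $2K$. After $j$ steps the exponent is at most $\exp_j(z(y))$. ∎

**Theorem 1.** (a) If $2\le k\le\kappa$ and $\tau=\log^{(k)}n$, then
$$\Delta(k,n)\le\Big(1+\frac{5\log\tau}{\tau}\Big)\frac{\log n}{\tau}.$$
(b) If $1\le\kappa<k\le n$, then $\Delta(k,n)\le10(k-\kappa)\log(2n/k)$.

*Proof.* (a) By (5), $\tau>2^{16}$. Put $y=\tau-4\log\tau-3$. Lemma 6, applied to $P(1,0,1)$ with $\lambda=y-2$, gives $P(2,1/(y-2),2^y)$. Now apply Lemma 7 with $K=1$ and $j=k-2$.

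We have $z(y)\le\tau-2\log\tau$, and $2^{x/c}\le2^x/c$ for $x\ge c\ge2$. The additive term is therefore at most
$$\exp_{k-2}(2^\tau/\tau^2)\le\exp_{k-1}(\tau)/\tau^2=(\log n)/\tau^2.$$
By (1), and since $\log\tau>16$,
$$\frac{\tau\,\Delta(k,n)}{\log n}\le\frac{\tau}{y-2}+\frac{2\tau}{y^2}+\frac1\tau\le1+\frac{1.01(4\log\tau+5)+4}{\tau}\le1+\frac{5\log\tau}{\tau}.$$

(b) Put $K=k-\kappa+1$. Lemma 5 gives $P(K,K,4K)$. Lemma 7 with $y=2$ and $j=\kappa-1$ then gives $P(k,\tfrac32K,K\exp_\kappa(7))$. By (5),
$$\exp_\kappa(7)\le\exp_{\kappa+3}(1)<\log n.$$
Hence $\Delta(k,n)\le5(k-\kappa)\log n$, which suffices when $k\le\sqrt n$. If $k>\sqrt n$, then $k\ge2\kappa$, and the second statement of Lemma 5 suffices. ∎

## 5. LOWER BOUNDS IN TERMS OF RUNNING SUMS

Fix an integer $K\ge1$. A *$(k,s,N,\rho)$-model* is a Markov tree of width at most $k$ on a space $V$ of dimension at most $KN$, together with a nonempty list of at most $N$ *outputs*. Each output is an $s$-tuple of variables from a single label. We require that, for every basis $F$ of $V^*$ and a uniformly random output $y$,
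$$\mathbb E\,\big|\{f\in F:f(y)\ne0\}\big|\ge\rho,$$
where $f$ acts on tuples entry by entry.

A bag whose span contains an output must contain every basis variable that occurs in that output. Every cover of the model with redundancy zero therefore has width at least $\rho$.

The *initial model* is a single label of dimension $K$, with a basis as its only output. It is a $(K,K,1,K)$-model. We enlarge models by carrying a running sum through independent copies.

**Lemma 8.** Let $t\ge1$ and $d\ge2$ be integers, and put $s'=\lceil s/2\rceil$. A $(k,s,N,\rho)$-model with $\rho\ge0$ gives a
$$\big(k+s',\ s',\ (dN)^t,\ t\rho(1-2t/d)\big)\text{-model}.$$

*Proof.* Split each output $y_\omega$ into two $s'$-tuples $y'_\omega,y''_\omega$, padding with a zero if necessary. A *letter* is a pair $(\omega,\alpha)$ with $\alpha\in\{1,\dots,d\}$. For every word $\sigma$ of length less than $t$, take a copy $V_\sigma$ of the model, with outputs $y_{\sigma,\omega}$. The new space is $\bigoplus_\sigma V_\sigma$. Its dimension is at most $2(dN)^{t-1}KN\le K(dN)^t$.

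Define $s'$-tuples by
$$x_\emptyset=0,\qquad x_{\sigma(\omega,\alpha)}=x_\sigma+\alpha\,y'_{\sigma,\omega}+\alpha^2y''_{\sigma,\omega}.\tag{6}$$
The new outputs are the $x_\sigma$ with $\sigma$ of length $t$.

Let $Z_\sigma$ be the span of the entries of $x_\sigma$. It lies in the sum of the copies indexed by proper prefixes of $\sigma$. Replace each label $L$ of $V_\sigma$ by $L\oplus Z_\sigma$. This gives a Markov tree on $V_\sigma\oplus Z_\sigma$, of width at most $k+s'$.

The enlarged label that contains $y_{\sigma,\omega}$ also contains $x_{\sigma(\omega,\alpha)}$. If there is a copy indexed by $\sigma(\omega,\alpha)$, join any one of its nodes to that label. When the copies are attached in order of length, each meets the earlier span exactly in its own space $Z$. Consequence 3 shows that the whole tree is Markov.

Let $F$ be a basis of the new configuration space. Its matrix against a basis adapted to $\bigoplus V_\sigma$ is nonsingular. The Laplace expansion along the corresponding blocks of columns has a nonzero term. Thus $F$ has a partition into sets $F_\sigma$, each restricting to a basis of $V_\sigma^*$.

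Choose letters $(\omega_j,\alpha_j)$, $1\le j\le t$, independently and uniformly. Let $\sigma_j$ be the word formed by the first $j$ of them. Given $\sigma_{j-1}$, the expected number of $f\in F_{\sigma_{j-1}}$ with $f(y_{\sigma_{j-1},\omega_j})\ne0$ is at least $\rho$.

Fix such an $f$. By (6), $f(x_{\sigma_j})$ is a nonzero vector-valued polynomial in $\alpha_j$ of degree at most two. It vanishes with probability at most $2/d$. At any later step $i$, provided $f(x_{\sigma_{i-1}})\ne0$, the corresponding polynomial in $\alpha_i$ has nonzero constant term, and the same bound applies. Hence $f(x_{\sigma_t})\ne0$ with conditional probability at least $1-2t/d$.

The sets $F_{\sigma_0},\dots,F_{\sigma_{t-1}}$ are disjoint, so their $t$ contributions add. ∎

**Example 1.** Start from the initial model with $K=1$, and take $d=4t$. There is one basis variable $\xi_\sigma$ for each word of length less than $t$ over $\{1,\dots,d\}$, and (6) is the scalar state equation
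$$x_{\sigma\alpha}=x_\sigma+\alpha\xi_\sigma .$$
The labels $\operatorname{span}(x_\sigma,\xi_\sigma)$ have dimension at most two, and $\dim U\le(4t)^t$. Yet in every basis some single state $x_\sigma$ involves at least $t/2$ variables.

Say that a $(k,s,2^H,\gamma H)$-model has *scale* $H$ and *rate* $\gamma$. The construction can raise the scale almost exponentially with little loss of rate.

**Lemma 9.** Let $H>0$ and $H'\ge2$, and suppose
$$\varepsilon=\frac{\log H'+4}{H}+\frac{H}{H'}<1.$$
A model of scale $H$ and rate $\gamma>0$ gives one of scale $H'$ and rate $\gamma(1-\varepsilon)$. Its width and output length are as in Lemma 8.

*Proof.* Use Lemma 8 with $d=\lfloor H'\rfloor$ and $t=\lfloor H'/(H+\log H')\rfloor$. Then $(d2^H)^t\le2^{H'}$, $2t/d\le4/H$, and
$$t\ge\frac{H'}{H}\Big(1-\frac{\log H'}{H}-\frac{H}{H'}\Big)>0.\qquad∎$$

**Theorem 2.** (a) If $2\le k\le\kappa$ and $\tau=\log^{(k)}n$, there is a $(k,1,n,\rho)$-model with $K=1$ and
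$$\rho=\Big(1-\frac{2\log\tau}{\tau}\Big)\frac{\log n}{\tau}.$$
In particular, $W(k,n)\ge\rho$.

(b) There is an absolute $c>0$ such that $W(k,n)\ge c(k-\kappa)\log(2n/k)$ whenever $1\le\kappa<k\le n$.

*Proof.* (a) Put $G_i=\exp_{i-1}(\tau)$, so that $G_1=\tau>2^{16}$ and $G_k=\log n$. Use the scales
$$H_i=G_iG_{i-1}\quad(2\le i<k),\qquad H_k=G_k.$$
Then $\tau\le\log H_2\le\tau+\log\tau$.

Apply Lemma 8 to the initial model with $d=\lfloor H_2\rfloor$ and $t=\lfloor H_2/\log H_2\rfloor$. This gives width two, scale $H_2$, and rate at least
$$\frac1{\log H_2}\Big(1-\frac{\log H_2}{H_2}-\frac4{\log H_2}\Big)\ge\frac1\tau\Big(1-\frac{\log\tau+5}{\tau}\Big).$$

For $2\le i<k$, pass from $H_i$ to $H_{i+1}$ by Lemma 9. Each step adds one to the width. Since $\log H_{i+1}+4\le2G_i$ and $H_i/H_{i+1}\le1/G_{i-1}$, the step has $\varepsilon\le3/G_{i-1}$. These losses sum to at most $6/\tau$. As $\log\tau+11\le2\log\tau$, the claim follows.

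(b) Put $K=\lfloor(k-\kappa+1)/2\rfloor$. Then $K\ge1$ and $(k-\kappa)/2\le K\le k/2$. Let $\Gamma=(\exp_5(1))^3$, and define
$$A_0=\log(n/K),\qquad A_{i+1}=(\log A_i)^2,$$
stopping at the first $j$ with $A_j\le\Gamma$. Induction and (5) give $A_i\le(\log^{(i+1)}n)^3$ for $i\le\min(j,\kappa-1)$. By (5) again, $j\le\kappa-1$.

The initial model of dimension $K$ qualifies as a model of scale $A_j$ and rate $K/\Gamma$. Use Lemma 9 to pass through the scales $A_{j-1},\dots,A_0$. The step to $A_i$ has $\varepsilon\le3/\log A_i$, and $\log A_{i+1}\le\frac12\log A_i$. The losses thus sum to at most $6/\log\Gamma<1/2$.

The output length is halved, rounding up, at every step. The final width is therefore at most
$$K+\sum_{i=1}^j\lceil K/2^i\rceil\le2K+j\le k.$$
The dimension is at most $K2^{A_0}=n$. Hence
$$W(k,n)\ge\frac{KA_0}{2\Gamma}\ge\frac{(k-\kappa)\log(2n/k)}{4\Gamma}.\qquad∎$$

## 6. REDUNDANT VARIABLES

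With redundant variables, the coefficients of a variable are no longer determined by it, so Section 5 does not apply directly. The Markov property confines this ambiguity to a small set of indices.

**Lemma 10.** Suppose there is a $(k,s,N,\rho)$-model with $K=1$. If $\mu>2r\rho$ is a positive integer and $\mu N\le n$, then $W(k,n,r)\ge\rho$. This holds even if condition (ii) is dropped from the definition of a cover.

*Proof.* Let $U$ be the direct sum of $\mu$ copies of the model, joined into one tree. Suppose it has a cover $(X_i)$ of redundancy $r$ and width $w<\rho$.

For each label choose a linear map $c_v$ from $L_v$ to coefficient vectors supported on one bag, such that $x=\sum_ic_v(x)_iX_i$. For an edge $uv$ and $x\in L_u\cap L_v$, the difference $c_u(x)-c_v(x)$ is a relation with at most $2w$ nonzero entries.

The space of relations has dimension at most $r$, so at most $r$ of these differences span all of them. They are therefore all supported on one set $Y$ with $|Y|\le2rw<\mu$.

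For $i\notin Y$, the functionals $x\mapsto c_v(x)_i$ are compatible. By Lemma 1 they define a configuration $f_i$. The inclusion
$$x-\sum_{i\notin Y}f_i(x)X_i\in\operatorname{span}\{X_i:i\in Y\}$$
holds on each label, hence on $U$. The common kernel of the $f_i$ thus has dimension less than $\mu$, and it meets one of the copies only in zero.

On that copy the $f_i$ contain a basis of the dual space. At most $w$ of them are nonzero on any one output. This contradicts $w<\rho$. ∎

**Lemma 11.** With $q=\lceil kn/(r+1)\rceil$,
$$W(k,n,r)\le\Delta(k,q+k)+2k.$$

*Proof.* By Lemma 3 we may take the tree to be normal. Repeatedly choose a lowest node whose remaining subtree has at least $q$ nodes, mark it, and set that subtree aside. At most $n/q$ nodes are marked, and each component of unmarked nodes has fewer than $q$ nodes.

For each marked $v$, put a basis of $L_v$ into the list, under new indices. These indices form the bag of $v$.

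Let $Q$ be an unmarked component with top node $c$. Place above $c$ a chain of subspaces of dimensions $1,\dots,\dim M_c$, ending in $M_c$. This makes a normal tree with at most $q+k$ nodes. Choose a triangular system for it with bags of size at most $\Delta(k,q+k)$.

The configurations indexed by $Q$ vanish on $M_c$, so the dual variables indexed by the chain span $M_c$. Put only the dual variables indexed by $Q$ into the list. Give $w\in Q$ the bag $J_w\cap Q$, together with the bag of the marked node $p(c)$ if $c$ is not the root. Its span contains $L_w$.

Finally, between each marked node and its parent insert the union of their bags. Each index occupies a connected subtree, and all bags obey the stated bound. The length of the list exceeds $\dim U$ by
$$\sum_{v\text{ marked}}\dim M_v\le(k-1)n/q<r+1.$$

For marked $v$, write a basis of $M_v$ both in the bag of $v$ and in the bag of its parent. This gives $\dim M_v$ relations in the inserted bag. Their coefficients on the indices of $v$ are independent. When parents are listed first, those indices occur in no earlier relations. So all these relations are independent, and by the count above they span the space of relations. This proves (ii). ∎

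## 7. LOCAL COMPUTATION IN FIXED COORDINATES

By Lemma 2, propagation with subspace labels never leaves dimension $k$. The preceding bounds determine what it costs to hold the coordinates fixed.

**Theorem 3.** Let $1\le k\le n$ and $\kappa=\log^*n-5$. Then $W(1,n)=1$, and the following hold.

(a) If $2\le k\le\kappa$ and $\tau=\log^{(k)}n$, then
$$1-\frac{2\log\tau}{\tau}\ \le\ \frac{\tau\,W(k,n)}{\log n}\ \le\ 1+\frac{5\log\tau}{\tau}.$$

(b) If $k>\kappa$, then $W(k,n)=\Theta\big((k-\kappa)\log(2n/k)\big)$, with absolute constants.

*Proof.* The case $k=1$ follows from $P(1,0,1)$. For $\kappa\ge1$, combine Theorems 1 and 2 with $W\le\Delta$. For $\kappa\le0$, the dimension $n$ is bounded by an absolute constant, so both sides of (b) lie between positive absolute constants. ∎

The shift $5$ and the constants in (b) have not been optimized, and the constant in the lower bound is extremely small.

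**Theorem 4.** Fix $k\ge2$ and put $\nu=n/(r+1)$. As $\nu\to\infty$,
$$W(k,n,r)=(1+o(1))\frac{\log\nu}{\log^{(k)}\nu}.$$
Consequently, as $n\to\infty$, the width $W(k,n,r)$ stays bounded if and only if $r=\Omega(n)$.

*Proof.* Lemma 11 and Theorem 1(a) give the upper bound.

For the lower bound, put $N=\lfloor\nu/(2\log\nu)\rfloor$. For large $\nu$, Theorem 2(a) gives a $(k,1,N,\rho)$-model with $K=1$ and
$$\rho=(1+o(1))\frac{\log\nu}{\log^{(k)}\nu}\le\log\nu.$$
The integer $\mu=\lfloor2(r+1)\log\nu\rfloor$ satisfies $\mu>2r\rho$ and $\mu N\le n$, so Lemma 10 applies.

If $\nu$ is unbounded, the formula shows that the width is unbounded. If $\nu$ is bounded, Lemma 11 bounds the width. ∎
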